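# Receiver Memory in Index Coding with Sequentially Arriving Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical graphs describe which side information messages a receiver may discard. We ask how much it must store if it may also compress them. In our model the messages arrive one at a time, in an order that is common to all receivers and known to the code designer. Each receiver updates a bounded state by arbitrary functions. Linear codes need a state of the size of one message. We show that for suitable unicast problems with $n$ receivers and a suitable order, approaching the optimal broadcast rate requires a state of $\Omega(n)$ messages. This is tight up to the constant. For a second family and almost every order, every code with a state of $M$ messages is longer than optimal by a factor of at least $n^{1/700}/(M+1)$. For a family of groupcast problems the same bound holds under every order. When receivers may see all their side information before compressing it, we prove a polynomial loss for $M=1$.

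## I. Introduction

In the index coding problem of Birk and Kol [1], a sender serves several receivers with one public message. Each receiver wants one message and has already overheard some of the others. The side information is described by a directed graph, with an edge from $i$ to $j$ when receiver $i$ knows message $j$.

Tahmasbi, Shahrasbi and Gohari [2] asked which part of this side information is needed, with the aim of reducing the storage of wireless nodes. They call a graph critical if deleting any edge shrinks the capacity region, and they prove that edges on no directed cycle can be deleted. Arbabjolfaei and Kim [3] showed that edges on induced cycles cannot.

Deleting messages is only one way to save storage. The complete graph is critical, yet each of its receivers needs only the sum of the messages it overhears. The same holds for every linear code: a receiver can maintain one running linear combination and forget everything else. We therefore ask whether the optimal rate can always be reached with a few messages' worth of storage, either exactly or within a constant factor. For side information that arrives sequentially, we show that it cannot.

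### A. Connections with Non-Linear Coding and Streaming

Non-linear index codes can beat linear ones [4]–[7]. These separations do not bound storage. For instance, a code that uses different fields on different components of the graph is not linear, but it needs hardly more storage than a linear code. Other models limit how much of the public message a receiver reads [8], or prescribe coded side information as part of the instance [9]. Here the designer chooses what is stored, and the decoder reads the whole public message.

In the theory of data streams, algorithms for functions of an additively updated vector can be replaced by linear sketches under suitable hypotheses [10], [11]. Our argument has a similar flavor. However, the messages carry no given addition, and no particular function has to be computed. We do not construct a linear code. We show that codes with small memory approximately obey a converse bound that holds for linear codes.

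### B. Our contribution

We determine, up to a constant factor, the worst-case memory needed for the optimal rate. It is $\Theta(n)$ messages, whereas one message suffices for linear codes (Theorem 1). We then show that polynomially bounded memory can cost a polynomial factor in rate, under almost every arrival order (Theorem 2). This follows from a general trade-off between memory and rate (Theorem 3). In the groupcast setting the loss persists even if the designer chooses the common order (Theorem 4). We know of no earlier lower bound of this kind for general index codes.

The main idea is to stop the arrivals at some time and continue them independently once for each node of the graph. In the continuation for node $j$, we reveal only those later messages that are of a type known to $j$ or of its own type. The unrevealed messages mask whatever $j$ does not know. The information carried by the continuations then forms a polymatroid that behaves like the rank function of the rows of a linear code. Its total rank is limited by the memory, and we exhibit graphs whose good codes are too short to allow such a polymatroid.

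Section II gives the definitions and Section III states the results. Section IV lists open questions, and Section V contains the proofs. The Appendix constructs the 61-node graph from which all our examples are built.

## II. Definitions and Notations

Graphs are directed and have no loops. For a node $i$ of a graph $\mathsf G$ with node set $V$, let $\Gamma_i$ be the set of nodes whose messages $i$ knows. Let
$$B_i=\{j\neq i:\ i\notin\Gamma_j\}$$
be the set of other nodes that do not know the message of $i$. All random variables take finitely many values, and $\log$ is to base 2. An index $-i$ stands for all indices other than $i$.

**Definition 1 (Index Code and Broadcast Rate).** The messages $W_i$ are independent and uniform on a common alphabet $\mathcal W$, with $t=\log|\mathcal W|>0$. A code maps them to a public message $Y$ in an alphabet of size $2^\ell$, so that each $W_i$ is a function of $Y$ and $W_{\Gamma_i}$. Its length is $\ell/t$. The broadcast rate $\beta(\mathsf G)$ is the infimum of the lengths over all alphabets and codes. It is the reciprocal of the maximum symmetric rate of [2].

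**Definition 2 (Memory).** An arrival order $\pi$ is a linear order of the messages. In a code with memory $M$, each receiver has a state with at most $|\mathcal W|^M$ possible values, starting from a fixed value. When a message $W_j$ with $j\in\Gamma_i$ arrives, receiver $i$ replaces its state by a function of that state and $W_j$. This function may depend on $i$, $j$ and $\pi$. The final state $S_i$ and $Y$ must determine $W_i$. We write $\beta_M(\mathsf G,\pi)$ for the infimum of the lengths of such codes.

There is no limit on computation, on the working space of a single update or of the decoder, or on the memory of the sender.

**Definition 3 (Offline Memory).** The rate $\beta_M^{\rm off}(\mathsf G)$ is defined in the same way, except that $S_i$ may be any function of $W_{\Gamma_i}$ with at most $|\mathcal W|^M$ values.

Clearly $\beta\le\beta^{\rm off}_M\le\beta_M$. None of these rates increases on passing to an induced subgraph with the induced order, since the other messages can be fixed to constants.

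**Example 1.** If $\mathsf G$ has a spanning subgraph with the same broadcast rate and out-degrees at most $\Delta$, then $\beta_\Delta(\mathsf G,\pi)=\beta(\mathsf G)$. Thus passing to a critical subgraph is a special case of our model. In particular, memory $n-1$ suffices for any graph on $n$ nodes.

**Definition 4 (Lexicographic Product and Rounds).** In $\mathsf G\circ\mathsf H$, node $(i,x)$ knows $(j,y)$ if $i$ knows $j$ in $\mathsf G$, or if $i=j$ and $x$ knows $y$ in $\mathsf H$. Let $\mathsf K_N$ be the complete graph on $\{1,\dots,N\}$. The node $(i,\tau)$ of $\mathsf G\circ \mathsf K_N$ has *type* $i$ and belongs to *round* $\tau$. An order *respects the rounds* if round $\tau$ precedes round $\tau'$ whenever $\tau<\tau'$.

Concatenating codes gives $\beta(\mathsf G\circ\mathsf H)\le\beta(\mathsf G)\beta(\mathsf H)$; see [6], [12]. In particular, $\beta(\mathsf G\circ\mathsf K_N)\le\beta(\mathsf G)$.

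**Definition 5 (The Constant $\kappa$).** A polymatroid on $V$ is a non-decreasing submodular set function $\lambda$ with $\lambda(\emptyset)=0$. Write $\lambda(S|T)=\lambda(S\cup T)-\lambda(T)$. Let $\kappa(\mathsf G)$ be the least number such that every polymatroid on $V$ satisfies
$$\sum_{i\in V}\lambda(i|B_i)\le\kappa(\mathsf G)\,\lambda(V).\tag{1}$$

**Example 2.** Take a matrix with non-zero diagonal whose other non-zero entries lie on edges of $\mathsf G$. Such matrices describe the scalar linear codes [13]. Row $i$ is independent of the rows in $B_i$, so the rank is at least $|V|/\kappa(\mathsf G)$. This is a Shannon-type bound for the reversed graph, of the kind studied in [14].

## III. Main Results

**Theorem 1 (Memory Needed for the Optimal Rate).**

**a)** *Every linear index code can be implemented with memory 1, under every arrival order.*

**b)** *There is a constant $c>0$ with the following property. For infinitely many $n$ there are a graph $\mathsf G$ on $n$ nodes and an arrival order $\pi$ such that*
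$$\beta_M(\mathsf G,\pi)>\beta(\mathsf G)\qquad\text{for all }M\le cn.$$

**Remark 1.** Part (a) is elementary. By Example 1, part (b) is optimal apart from the value of $c$. Both $c$ and the loss of rate in our proof are very small. The next theorem gives a large loss for a smaller amount of memory.

**Theorem 2 (Limited Memory Can Cost a Polynomial Factor).** *For infinitely many $n$ there is a graph $\mathsf G$ on $n$ nodes with the following properties.*

**a)** *For a fraction $1-o(1)$ of all arrival orders $\pi$, and for every $M\geq 0$,*
$$\beta_M(\mathsf G,\pi)\ \ge\ \frac{n^{1/700}}{M+1}\,\beta(\mathsf G).$$

**b)** $\beta_1^{\rm off}(\mathsf G)\ge n^{1/700}\beta(\mathsf G)$.

**Remark 2.** Part (b) does not involve an order. With exactly the storage that linear codes use, the loss is polynomial however the stored value is computed.

### A. A Trade-off Between Memory and Rate

Theorem 2 is a consequence of the following bounds, which hold for every graph.

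**Theorem 3 (Memory–Rate Trade-off).** *Let $\mathsf G$ have $m$ nodes, let $\kappa=\kappa(\mathsf G)$, and let $N\ge1$.*

**a)** *If $\mathsf G'$ is an induced subgraph of $\mathsf G\circ\mathsf K_N$ with $n'$ nodes and $\pi$ respects the rounds, then*
$$(M+1)\,\beta_M(\mathsf G',\pi)\ge\frac{n'}{4(\kappa N+m^2)}.$$

**b)** $\displaystyle \beta_1^{\rm off}(\mathsf G\circ\mathsf K_N)\ge\frac{m}{2\kappa+2m/N}.$

**Remark 3.** Replacing nodes by cliques, an operation used in [2] to build critical graphs, leaves the broadcast rate unchanged. By part (a), once $N\ge m^2/\kappa$ and the order respects the rounds, codes with memory $M$ obey the bound $m/\kappa$ of Example 2 up to a factor $8(M+1)$.

### B. Extension to Groupcast

In a groupcast problem several receivers, each with its own side information, may want the same message. Definitions 1 and 2 carry over directly.

**Theorem 4 (In Groupcast, Every Order Can Fail).** *For infinitely many $n$ there is a groupcast problem $\mathsf P$ with $n$ receivers such that, for every arrival order $\pi$ and every $M\geq 0$,*
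$$\beta_M(\mathsf P,\pi)\ \ge\ \frac{n^{1/700}}{M+1}\,\beta(\mathsf P).$$

## IV. Future Work

Our offline bound covers only $M=1$. We do not know whether $\beta^{\rm off}_M/\beta$ is unbounded for every fixed $M$. We also do not know whether the conclusion of Theorem 4 holds for some unicast family. Finally, the exponent $1/700$ has not been optimized. Theorems 1 and 2 leave open whether memory $n^{1-o(1)}$ can be necessary merely to come within a constant factor of the optimal rate.

## V. Proofs

The Appendix constructs a graph $\mathsf G_0$ with the following properties (Lemmas 3 and 4):
$$\mathsf G_0\text{ has 61 nodes},\qquad \beta(\mathsf G_0)\le20,\qquad\kappa(\mathsf G_0)\le3 .$$
Twenty of its nodes induce an acyclic subgraph. Lemma 4 also shows that $\kappa$ is submultiplicative under lexicographic products.

### A. Proof of Theorem 1

#### 1) Proof of part (a)

A linear decoder has the form $W_i=D_iY+\sum_{j\in\Gamma_i}D_{ij}W_j$. Receiver $i$ stores the partial sum over the messages that have arrived so far. This is an element of $\mathcal W$. ∎

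#### 2) Proof of part (b)

We begin with the main lemma of the paper. It uses conditionally independent copies of random variables, a device that goes back to Zhang and Yeung [15] in the study of information inequalities.

For an array $U=(U_{i,\tau})$ indexed by types and rounds, we write $U_\tau$, $U_{\le\tau}$ and $U_{>\tau}$ for the entries in the indicated rounds. We write $U_{T,*}$ for the entries with type in $T$.

**Lemma 1.** *Let $\mathsf G$ have $m$ nodes and let $\kappa=\kappa(\mathsf G)$. Let $U_{i,\tau}$, for $i\in V$ and $1\le\tau\le N$, be mutually independent, and let $O$ and $E$ be arbitrary random variables on the same space. Put*
$$\eta=I(U;E),\qquad r_{i,\tau}=I(U_{i,\tau};\,O,E,U_{\Gamma_i,*},U_{i,\ne\tau}).$$
*For each $\tau$, let $(O^j,F^j)$, $j\in V$, be conditionally independent copies of $(O,U_{>\tau})$ given $(E,U_{\le\tau})$, and put*
$$s_\tau=H\big((O^j)_{j\in V}\,\big|\,(F^j)_{j\in V},E\big).$$
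*Then*
$$\frac1N\sum_{i,\tau}r_{i,\tau}\ \le\ \frac\kappa N\sum_\tau s_\tau+\frac{m^2}{N}\big(H(O)+\eta\big)+m(\kappa+1)\eta.\tag{2}$$

*Proof.* Fix $\tau$ and set $\Pi=(E,U_{<\tau})$. Let $Z_j$ consist of $O^j$ and the entries of $F^j$ whose type lies in $\Gamma_j\cup\{j\}$. Define
$$\lambda(T)=I(U_\tau;Z_T|\Pi),\qquad T\subseteq V .$$
The $Z_j$ are independent given $(U_\tau,\Pi)$. Hence, for $j\notin T$,
$$\lambda(j|T)=H(Z_j|Z_T,\Pi)-H(Z_j|U_\tau,\Pi).$$
This is non-negative and non-increasing in $T$, so $\lambda$ is a polymatroid. The same computation shows that mutual information with conditionally independent observations is subadditive. Therefore
$$\lambda(V)\le I\big(U_\tau;(F^j)_j\,\big|\,\Pi\big)+s_\tau\le m\,I(U_\tau;U_{>\tau}|\Pi)+s_\tau\le m\eta+s_\tau.\tag{3}$$
The last step uses $I(U_{\le\tau},E;U_{>\tau})=I(E;U_{>\tau}|U_{\le \tau})\le\eta$.

Now let $\Pi_i=(\Pi,U_{-i,\tau})$. The chain rule and subadditivity give
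$$\begin{aligned}\lambda(i|B_i)&\ge I(U_{i,\tau};Z_i\,|\,Z_{B_i},\Pi_i)\\&\ge I(U_{i,\tau};Z_i|\Pi_i)-\sum_{j\in B_i}I(U_{i,\tau};Z_j|\Pi_i).\end{aligned}\tag{4}$$

Each single copy, together with $(E,U_{\le\tau})$, has the law of $(O,E,U)$. The pair $(Z_i,\Pi_i)$ contains the copies of all the variables to the right of the semicolon in the definition of $r_{i,\tau}$. Also $I(U_{i,\tau};\Pi_i)\le\eta$. So the first term in the last line of (4) is at least $r_{i,\tau}-\eta$.

If $j\in B_i$, then $Z_j$ includes no entry of $F^j$ of type $i$. Thus
$$I(U_{i,\tau};Z_j|\Pi_i)\le I(U_{i,\tau};O,E\,|\,U_{-i,*},U_{i,<\tau})=:e_{i,\tau}.$$
These terms add up by the chain rule:
$$\sum_\tau e_{i,\tau}=I(U_{i,*};O,E\,|\,U_{-i,*})\le H(O)+\eta.\tag{5}$$

Combining (1), (3) and (4), we obtain
$$\sum_i\big(r_{i,\tau}-\eta-m\,e_{i,\tau}\big)\le\kappa(s_\tau+m\eta).$$
Averaging over $\tau$ and using (5) gives (2). ∎

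*Construction.* Fix $N=3\cdot10^5$ and let $\mathsf H=\mathsf G_0\circ\mathsf K_N$. For an integer $D\geq 2$, the graph $\mathsf G$ consists of the following groups of nodes. We use the same symbol for a group and for the tuple of its messages.

- Blocks $U^1,\dots,U^D$. Each block induces a copy of $\mathsf H$, and every node of $U^v$ also knows $Q_v$.
- Groups $Q_1,\dots,Q_D$ of 20 nodes each. Every node of $Q_v$ knows $R$ and $Q_{-v}$.
- A group $R$ of 20 nodes, each of which knows all the blocks.

There are no other edges, and $n=D(61N+20)+20\le2\cdot10^7D$. In the order $\pi$, round 1 of all blocks arrives first, then round 2 of all blocks, and so on. The messages outside the blocks arrive last.

Encode each block $U^v$ into a binary string $Y_v$ by a nearly optimal code for $\mathsf H$. After padding to a common length, broadcast
$$Y_1\oplus Q_1,\ \dots,\ Y_D\oplus Q_D,\qquad R\oplus Q_1\oplus\dots\oplus Q_D .$$
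Every node can decode. In particular, a node of $R$ computes all the $Y_v$, then all the $Q_v$, and then $R$. Hence $\beta(\mathsf G)\le20(D+1)$.

Now take any code with memory $M\le D/10^4$. Put $L=20t$ and $\sigma=\ell-(D+1)L$. We will show that
$$\sigma\ge\frac{t}{2100D}.\tag{6}$$
This proves part (b) with $c=1/(2\cdot10^{11})$.

*Step 1: consequences of near-optimality.* For a set $K$ of messages, let $J(K)=I(Y;K)$. Suppose $K$ is a union of groups, $X$ is another group, and $K$ contains everything the nodes of $X$ know outside $X$. Then
$$J(K,X)\ge J(K)+L.\tag{7}$$
For $X=Q_v$ or $X=R$, this holds because $(Y,K)$ determines $X$. For a block, condition also on all its messages except twenty that induce an acyclic subgraph. Those twenty can then be decoded one after another.

Write $Q=(Q_v)_v$, $\mathbf U=(U^v)_v$ and $E_v=(Y,U^{-v},Q_{-v})$. Adding the blocks and then $R$ to $Q$ shows, by (7), that $0\le J(Q)\le\sigma$. Also $J(Q,R)\ge L$, by (7) with $X=Q_1$. Hence
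$$H(R|Y,Q)=L-J(Q,R)+J(Q)\le\sigma.\tag{8}$$
Adding $R$ and then $Q_v$ shows that $J(\mathbf U,Q_{-v})\le\ell-2L$, while $J(U^{-v},Q_{-v})\ge(D-1)L$. Hence
$$I(U^v;E_v)=J(\mathbf U,Q_{-v})-J(U^{-v},Q_{-v})\le\sigma.\tag{9}$$
Finally $J(U^v,Q_v)\ge L$, so
$$H(Q_v|Y,U^v)\le J(U^v)\le\sigma.\tag{10}$$

*Step 2: using the memory of $R$.* Fix $\tau$ and write $C_v=U^v_{\le\tau}$ and $F_v=U^v_{>\tau}$. For each $v$, draw $(F'_v,Q'_v,R'_v)$ from the conditional law of $(F_v,Q_v,R)$ given $(E_v,C_v)$, using fresh independent randomness. Replacing $(F_v,Q_v,R)$ by this copy preserves the joint law of the messages and $Y$. So the decoding rules and (8)–(10) hold for each copy.

Let $S$ be the joint state of the twenty nodes of $R$ after round $\tau$. It is a function of $(C_v)_v$, and $H(S)\le ML$. Put $\Theta=(Y,(F_v)_v,(F'_v)_v)$. Then $R$ and all the $R'_v$ are functions of $(S,\Theta)$. Therefore
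$$\sum_v h_v\le ML,\qquad\text{where }h_v=H(R'_v\,|\,R,R'_1,\dots,R'_{v-1},\Theta).\tag{11}$$

For a fixed $v$, set
$$\Omega=(E_v,Q_v,F_v,F'_v),\qquad\Xi=\big(R,(F'_u,Q'_u,R'_u)_{u\ne v}\big).$$
The variable $Q'_v$ is a function of $(Y,Q_{-v},R'_v)$. The pair $(\Omega,\Xi)$ contains $Y$, $Q_{-v}$ and all the conditioning variables of $h_v$. So $H(Q'_v|\Omega,\Xi)\le h_v$.

To remove $\Xi$ from the conditioning, we use
$$I(Q'_v;\Xi|\Omega)\le I(Q'_v,\Omega;F'_{-v})+H(\Xi|\Omega,F'_{-v}).\tag{12}$$
Given all the original variables and the $v$-th copy, the $F'_u$ with $u\ne v$ are independent. By (9), each has conditional entropy $H(F_u|E_u,C_u)\ge H(F_u)-\sigma$. So the first term on the right of (12) is at most $D\sigma$. By (8) and (10), the second term is at most
$$H(R|Y,Q)+\sum_{u\ne v}\Big[H(Q'_u|Y,C_u,F'_u)+H(R'_u|Y,Q_{-u},Q'_u)\Big]\le2D\sigma .$$

Thus
$$\xi_{v,\tau}:=H(Q'_v\,|\,E_v,Q_v,F_v,F'_v)\le h_v+3D\sigma .$$
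Average this over $v$ and $\tau$ and use (11). It follows that some block $v$ satisfies
$$\frac1N\sum_\tau\xi_{v,\tau}\le\frac{ML}{D}+3D\sigma.\tag{13}$$

*Step 3: applying Lemma 1.* Use the graph $\mathsf G_0$ with $U=U^v$, $E=E_v$ and $O=Q_v$. Every node of the block can decode, so $r_{i,\tau}=t$. We have $H(O)=L$, and $\eta\le\sigma$ by (9).

Jointly with $E_v$, any two of the 61 copies in the lemma have the law of $(Q_v,F_v)$ and $(Q'_v,F'_v)$. Conditioning each of the other 60 copies on the first gives $s_\tau\le L+60\,\xi_{v,\tau}$. So (2) and (13) yield
$$61t\le3L+180\Big(\frac{ML}{D}+3D\sigma\Big)+\frac{61^2}{N}(L+\sigma)+244\sigma .$$
Here $3L=60t$, $180ML/D\le0.36t$ and $61^2L/N\le0.25t$. Hence
$$0.39t\le(540D+245)\sigma\le785D\sigma,$$
which implies (6). ∎

### B. Proof of Theorem 2

We use Theorem 3, which is proved in the next subsection. Let $\mathsf G_d$ be the lexicographic product of $d\geq 1$ copies of $\mathsf G_0$. It has $m=61^d$ nodes, and
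$$\beta(\mathsf G_d)\le20^d,\qquad\kappa(\mathsf G_d)\le3^d .$$
Put $N=\lceil m^2/3^d\rceil$, $\rho=\lceil2\ln(mN)\rceil$ and $\mathsf G=\mathsf G_d\circ\mathsf K_{N\rho}$. Then $\beta(\mathsf G)\le20^d$, and
$$n=mN\rho=O\big(d\,(61^3/3)^d\big).$$

Cut a uniformly random order into $N$ consecutive segments of equal size. A given segment misses a given type with probability at most $(1-1/N)^{N\rho}\le(mN)^{-2}$. So with probability at least $1-1/(mN)$, every segment contains every type.

In that case, choose one message of each type from each segment. The chosen nodes induce $\mathsf G_d\circ\mathsf K_N$, in an order that respects the rounds. Theorem 3 gives
$$(M+1)\beta_M(\mathsf G,\pi)\ge\frac18\Big(\frac{61}{3}\Big)^d,\qquad\beta_1^{\rm off}(\mathsf G)\ge\frac14\Big(\frac{61}{3}\Big)^d .$$
Both right sides are at least $\frac18(61/60)^d\beta(\mathsf G)$. Since
$$\frac{\ln(61^3/3)}{\ln(61/60)}<680,\tag{14}$$
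we have $\frac18(61/60)^d\ge n^{1/700}$ for all large $d$. ∎

### C. Proof of Theorem 3

#### 1) Proof of part (a)

The sender has unlimited memory, so $Y$ itself need not be computable with a small state. We replace it by the states and messages of a few receivers. For linear codes, a related choice of receivers was used by Porter and Wootters [16] to decentralize an index code.

**Lemma 2.** *For any code with final states $S_i$ and a public message of $\ell$ bits, there is a set $T$ of at most $2\ell/t$ receivers such that $O=(S_j,W_j)_{j\in T}$ satisfies $H(W_i|O,S_i)\le t/2$ for every receiver $i$.*

*Proof.* Start with $T=\emptyset$. While some receiver $i$ violates the inequality, add it to $T$. Since $(Y,S_i)$ determines $W_i$, each addition increases $I(Y;O)$ by
$$I(Y;S_i,W_i|O)\ge I(Y;W_i|O,S_i)=H(W_i|O,S_i)>t/2 .$$
As $I(Y;O)\le\ell$, there are at most $2\ell/t$ additions. ∎

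Take a code with memory $M$ for $(\mathsf G',\pi)$, and let $T$ and $O$ be given by Lemma 2. Let $U_{i,\tau}$ be the message of node $(i,\tau)$, or a constant if that node is not in $\mathsf G'$. We apply Lemma 1 with $E$ constant, so that $\eta=0$.

The final state of node $(i,\tau)$ is a function of $(U_{\Gamma_i,*},U_{i,\ne\tau})$. Hence $r_{i,\tau}\ge t/2$ for each of the $n'$ nodes of $\mathsf G'$.

Let $X_\tau$ consist of the states of the receivers in $T$ after round $\tau$, together with those $W_j$, $j\in T$, that belong to the first $\tau$ rounds. Then $X_\tau$ is a function of $U_{\le\tau}$, and $O$ is a function of $(X_\tau,U_{>\tau})$. So each copy $O^j$ is a function of $(X_\tau,F^j)$, and
$$s_\tau\le H(X_\tau)\le(M+1)t|T|\le2(M+1)\ell .$$
The same bound holds for $H(O)$. Now (2) gives
$$\frac{n't}{2N}\le2(M+1)\,\ell\,\Big(\kappa+\frac{m^2}{N}\Big),$$
which is the claimed bound on $\ell/t$. ∎

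#### 2) Proof of part (b)

Take an offline code with memory 1. The rounds are independent, so the messages $U=(U_i)_{i\in V}$ of some round satisfy $\eta:=I(U;Y)\le\ell/N$. Let $S_i$ be the value stored by the receiver of $U_i$.

Since $(Y,S_i)$ determines $U_i$ and $H(S_i)\le t$,
$$H(S_i|Y,U_i)=H(S_i|Y)-H(U_i|Y)\le I(U_i;Y).$$
The $U_i$ are independent, so the right sides sum to at most $\eta$. Thus $H(S_T|Y,U_T)\le\eta$ for every $T\subseteq V$.

Consider the polymatroid $\lambda(T)=H(S_T|U)$. It satisfies $\lambda(V)\le\ell+\eta\le2\ell$. The variable $U_i$ is independent of $(S_i,S_{B_i},U_{-i})$. Therefore
$$\begin{aligned}\lambda(i|B_i)&=H(S_i|S_{B_i},U_{-i})\\&\ge H(U_i|S_{B_i},U_{-i},Y)\\&\ge H(U_i|U_{-i},Y)-H(S_{B_i}|U_{-i},Y)\ \ge\ t-2\eta .\end{aligned}$$
By (1), $m(t-2\ell/N)\le2\kappa\ell$, as required. ∎

### D. Proof of Theorem 4

Let $\mathsf G_d$, $m$ and $N$ be as in the proof of Theorem 2, and let $V$ be the node set of $\mathsf G_d$. Take $2mN$ messages, and let $k$ be the least integer exceeding $8\log(eN)$.

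Choose maps $\theta_1,\dots,\theta_k$ from the set of messages to $V$, independently and uniformly at random. For a fixed set $A$ of $2m$ messages,
$$\Pr\big[\,|\theta_\mu(A)|\le m/2\,\big]\le2^m2^{-2m}=2^{-m}.$$
The probability that this happens for at least $k/2$ indices $\mu$ is at most $2^k2^{-mk/2}\le2^{-mk/4}$. There are at most $(eN)^{2m}<2^{mk/4}$ such sets $A$. We may therefore fix the maps so that
$$\frac1k\sum_{\mu}|\theta_\mu(A)|\ge\frac m4\qquad\text{whenever }|A|=2m.\tag{15}$$

The problem $\mathsf P$ has a receiver $(x,\mu)$ for each message $x$ and each $\mu\le k$. This receiver wants $x$. It knows every other message $x'$ such that $\theta_\mu(x')$ equals $\theta_\mu(x)$ or lies in $\Gamma_{\theta_\mu(x)}$. Thus $n=2kmN=O(d\,(61^3/3)^d)$.

For each $\mu$, the sender can add up the messages in each fiber of $\theta_\mu$ and encode the sums with a code for $\mathsf G_d$. Hence $\beta(\mathsf P)\le k\,20^d$.

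Now cut an arbitrary order $\pi$ into $N$ consecutive segments $A_1,\dots,A_N$ of size $2m$. By (15), some $\mu$ satisfies $\sum_\tau|\theta_\mu(A_\tau)|\ge mN/4$. From each segment, keep one message for each value that $\theta_\mu$ takes on it. Fix all other messages to constants, and keep only the receivers $(x,\mu)$ of the retained messages.

The result is an induced subgraph of $\mathsf G_d\circ\mathsf K_N$ with at least $mN/4$ nodes, in an order that respects the rounds. By Theorem 3(a),
$$(M+1)\beta_M(\mathsf P,\pi)\ge\frac1{32}\Big(\frac{61}{3}\Big)^d\ge\frac{(61/60)^d}{32k}\,\beta(\mathsf P).$$
Since $k=O(d)$, inequality (14) completes the proof for all large $d$. ∎

## Appendix: Two Lemmas on the Graph $\mathsf G_0$

Let $\mathsf Q$ be the graph on nine nodes in which each node knows all the other messages, except those listed in the table.

| node $i$ | messages not known | weight $w_i$ | strings used in Lemma 3 |
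|---|---|---|---|
| $a$ | none | 10 | $A,B,C,D$ |
| $b_0$ | none | 10 | $A,B,C,D$ |
| $b_1$ | $a,c$ | 3 | $B,D$ |
| $b_2$ | $a,d$ | 3 | $B,C$ |
| $c$ | none | 10 | $A,B,C,D$ |
| $d$ | $c$ | 10 | $A,B,D$ |
| $p_0$ | $a,b_0,b_1,b_2$ | 5 | $C,D$ |
| $p_1$ | $b_0,b_1,b_2,c$ | 5 | $A,D$ |
| $p_2$ | $b_0,b_1,b_2,d$ | 5 | $A,C$ |

To obtain $\mathsf G_0$, replace each node $i$ by a class of $w_i$ nodes with no edges among them. Every node of class $i$ knows every node of class $j$ when $i$ knows $j$ in $\mathsf Q$, and there are no other edges. The weights add up to 61. The twenty nodes in the classes of $c$ and $d$ induce an acyclic subgraph.

The table is modeled on the terms of Ingleton's inequality [17]. The code below uses two independent bits together with their AND and OR, a known distribution that violates this inequality (see [18]). The random coding is standard; compare [12].

**Lemma 3.** $\beta(\mathsf G_0)\le20$, *and this bound is approached by codes with binary strings as messages.*

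*Proof.* Let $k\ge2$ and $T=20k$. Let $\mathcal X$ be the set of quadruples $(x_A,x_B,x_C,x_D)$ of $T$-bit strings in which

- $x_C=x_A\wedge x_B$ and $x_D=x_A\vee x_B$, and
- each of the four bit pairs occurs in exactly $5k$ positions of $(x_A,x_B)$.

Then $|\mathcal X|\ge2^{2T}/(T+1)^3$.

Give node $i$ of $\mathsf Q$ a message $z_i$ of $2kw_i-5$ bits. Write $z_P=(z_{p_0},z_{p_1},z_{p_2})$. For a candidate public message $y$, define
$$\begin{aligned}x_A&=\varphi_A(y,z_P,z_a),& x_B&=\varphi_B(y,z_P,z_{b_0},z_{b_1},z_{b_2}),\\x_C&=\varphi_C(y,z_P,z_c),& x_D&=\varphi_D(y,z_P,z_d),\end{aligned}$$
where all values of the four functions are independent uniform $T$-bit strings.

From $y$, its side information and a guess for its own message, each node can compute the strings in the last column of the table. It accepts the guess if these strings extend to a member of $\mathcal X$. Call $y$ *good* for a message tuple $z$ if the true quadruple lies in $\mathcal X$ and no node accepts a wrong guess.

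Condition on the true quadruple being a given member of $\mathcal X$. For a node $p_j$, a wrong guess replaces both of its strings by fresh uniform strings. For any other node, it replaces only the string that depends on that node's message. In each case a wrong guess at node $i$ is accepted with probability at most $2^{-2kw_i}$:

- For $a,b_0,c,d$, the replaced string is determined by the node's other strings. For $a$ and $b_0$ this follows from $x_A\oplus x_B=x_C\oplus x_D$. The probability is $2^{-20k}$.
- For $b_1,b_2$, the number of admissible values of $x_B$ is $\binom{15k}{5k}\le3^{15k}/2^{10k}<2^{14k}$, because $3^5<2^8$. The probability is at most $2^{-6k}$.
- For $p_0,p_1,p_2$, an admissible pair of strings contains three prescribed bit pairs with frequencies $\frac14,\frac14,\frac12$. There are at most $2^{30k}$ such pairs of strings, so the probability is at most $2^{-10k}$.

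By the union bound, some wrong guess is accepted with conditional probability at most $9/32$. So $y$ is good for $z$ with probability at least $2^{-2T}/(2(T+1)^3)$. For fixed $z$, these events are independent for different $y$.

Let $y$ range over $244k(T+1)^32^{2T}$ values. A fixed $z$ then has no good $y$ with probability at most $e^{-122k}$. There are fewer than $2^{122k}$ tuples $z$. Hence for some choice of the functions every $z$ has a good $y$, and sending it gives a zero-error code with $40k+O(\log k)$ bits.

Finally, $w_i(2k-2)\le2kw_i-5$ for every $i$. So each node of $\mathsf G_0$ can be given a message of $2k-2$ bits. The length of the resulting code tends to 20 as $k\to\infty$. ∎

**Lemma 4.** *Suppose that each node $i$ of $\mathsf G$ is replaced by a graph $\mathsf H_i$, with all edges from $\mathsf H_i$ to $\mathsf H_j$ when $i$ knows $j$, and none otherwise. Then the resulting graph has $\kappa\le\kappa(\mathsf G)\max_i\kappa(\mathsf H_i)$. Moreover, $\kappa(\mathsf G_0)\le3$.*

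*Proof.* Let $V_i$ be the node set of $\mathsf H_i$, and let $\widehat B_i=\bigcup_{j\in B_i}V_j$. For $x\in V_i$, the set $B_x$ in the new graph is the union of $\widehat B_i$ and the corresponding set inside $\mathsf H_i$. Applying (1) for $\mathsf H_i$ to the polymatroid $\lambda(\,\cdot\,|\widehat B_i)$ gives
$$\sum_{x\in V_i}\lambda(x|B_x)\le\kappa(\mathsf H_i)\,\lambda(V_i|\widehat B_i).$$
Now sum over $i$, and apply (1) for $\mathsf G$ to the polymatroid $T\mapsto\lambda(\bigcup_{i\in T}V_i)$. This proves the first claim.

A graph without edges has $\kappa\le1$, by the chain rule and submodularity. So it remains to show that $\kappa(\mathsf Q)\le3$.

Put $P=\{p_0,p_1,p_2\}$, $X_1=\{b_1,p_1\}$ and $X_2=\{b_2,p_2\}$, and write unions by juxtaposition. From the table,
$$B_a=\{b_1,b_2,p_0\},\quad B_{b_j}=P,\quad B_c=X_1d,\quad B_d=X_2,\quad B_{p_j}=\emptyset .$$
Monotonicity and submodularity give
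$$\begin{aligned}
\lambda(a|B_a)&\le\lambda(V)-\lambda(B_a),\\
\lambda(b_0|P)&\le\lambda(V)-\lambda(P),\\
\lambda(c|X_1d)&\le\lambda(V)-\lambda(X_1d),\\
\lambda(d|X_2)&\le\lambda(X_1d)+\lambda(X_1X_2)-\lambda(X_1)-\lambda(X_2),\\
\lambda(b_1|P)+\lambda(p_1)&\le\lambda(X_1),\\
\lambda(b_2|P)+\lambda(p_2)&\le\lambda(X_2),\\
\lambda(p_0)&\le\lambda(B_a)+\lambda(P)-\lambda(X_1X_2).
\end{aligned}$$
The fourth line is submodularity for $X_1d$ and $X_1X_2$, whose union contains $X_2d$. The last line is submodularity for $B_a$ and $P$, whose union contains $X_1X_2$. The left sides add up to $\sum_i\lambda(i|B_i)$, and the right sides add up to $3\lambda(V)$. ∎
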